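# The posterior limit of the kernel covariance matrix in multivariate Dirichlet mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location mixture of multivariate normal densities does not determine the covariance matrix of its kernel, and in dimension $d\ge2$ the matrices compatible with it need not have a largest member. We find which of them is selected by the posterior of a Dirichlet mixture with a normal base measure, when the true density has polynomial tails of index $\gamma>2$. If $\gamma\ge2+4/d$, the posterior concentrates almost surely on the compatible matrices of maximal determinant, and we obtain the exact first-order asymptotics of the log marginal likelihood. If $\gamma<2+4/d$, the posterior converges in distribution to a point mass at a random matrix, which solves a clustering problem for the Poisson process of extreme observations. This matrix is non-random only if a largest compatible matrix exists. For mixtures of normals convolved with a Student density, the posterior converges to a John ellipsoid in the first case and returns infinitely often to every maximal inscribed ellipsoid in the second.

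*AMS subject classifications:* 62G07, 62G20

*Keywords:* Dirichlet process, Mixture, Posterior distribution, Normal component, Marginal likelihood, Quantization, Multivariate

## 1. Introduction

Dirichlet mixtures of normal densities with a common covariance matrix $\Sigma$ are among the standard priors for multivariate density estimation. The matrix $\Sigma$ acts as a bandwidth, but it is also the covariance within clusters, and it decides which mixing distribution is reported. It is therefore natural to ask where its posterior distribution goes as the sample grows.

The model and notation are as follows. Let $d\ge2$. Let $\mathcal S$ and $\mathcal S_+$ be the sets of non-negative definite and positive definite $d\times d$ matrices, with the usual order $\preceq$. We write $|\Sigma|$ for the determinant and $\lambda_1(\Sigma)\le\dots\le\lambda_d(\Sigma)$ for the eigenvalues. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, $\phi=\phi_{I}$ and $B_a=[-a,a]^d$. For $P$ in the space $\mathcal M$ of probability measures on $\mathbb R^d$, with the weak topology, put $f_{\Sigma,P}=\phi_\Sigma*P$. Under the prior $\Pi$, $P$ is a Dirichlet process with base measure $\alpha$ and, independently, $\Sigma\sim\mu$. The observations $\mathbb X_n=(X_1,\dots,X_n)$ are i.i.d. with density $f_0$ and law $F_0$.

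The set of *normal components* of $F_0$ is
$$\mathcal G=\{\Sigma\in\mathcal S: F_0=N(0,\Sigma)*P_\Sigma\text{ for some }P_\Sigma\in\mathcal M\},\qquad \mathcal G_+=\mathcal G\cap\mathcal S_+ .$$
All pairs $(\Sigma,P_\Sigma)$ with $\Sigma\in\mathcal G_+$ have the same likelihood. On the line $\mathcal G$ is an interval, and its right endpoint is an obvious candidate for the limit. In higher dimensions there may be no such candidate. For a mixture of $N(0,\Omega_1)$ and $N(0,\Omega_2)$, the set $\mathcal G$ consists of the common lower bounds of $\Omega_1$ and $\Omega_2$ in $\mathcal S$, and incomparable matrices have no greatest lower bound [10].

Most of the asymptotic theory concerns the density. Ghosal et al. [6] proved $L_1$-consistency on the line. Wu and Ghosal [20] proved it for a general matrix $\Sigma$, using the Pólya urn, as in [7], to control the mass that $P$ places far from the origin. See [18, 4, 13, 2] for rates, location-scale mixtures, heavy tails and weaker conditions on the prior.

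For the latent parameters, Nguyen [14] treated a known kernel. The closest work to ours is that of Bariletto et al. [1], who obtained contraction rates for $(\Sigma,P)$ when the base measure and the true mixing distribution are supported in a fixed compact set. That restriction makes $\Sigma$ identifiable, and it excludes the usual normal base measure. Without it, Chae et al. [5] noted that on the line the posterior variance cannot asymptotically exceed the true one. Hairault et al. [9] bounded the marginal likelihood from above when the truth is a finite mixture. We know of no result that says which element of $\mathcal G$ is chosen when $d\ge2$.

We answer this question for densities with polynomial tails. The choice is made by the remote atoms of $P$, the same atoms whose total mass is shown to be negligible in [20]. An atom at $\theta$ costs about $\|\theta\|^2/2$ in log prior probability, so these atoms dominate the marginal likelihood. If the tail index is at least $2+4/d$, the main cost arises where atoms are numerous and $f_0$ is locally constant. Affine invariance of Lebesgue measure then forces the cost to depend on $\Sigma$ only through $|\Sigma|$. For heavier tails, the main cost comes from the few largest observations and stays random.

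Section 2 gives the conditions and shows that matrices away from $\mathcal G$ can be ignored. Section 3 contains lower bounds for the marginal likelihood. The main results are Theorem 1 in Section 4 and Theorem 2 in Section 5, which ends with an example. Three lemmas are proved in the Appendix.

## 2. Normal components

The following conditions are assumed throughout.

- **(A1)** $f_0=f_{\Sigma,P}$ for some $\Sigma\in\mathcal S_+$ and $P\in\mathcal M$.
- **(A2)** $f_0(x)/g(x)\to1$ as $\|x\|\to\infty$, where $g$ is positive and continuous on $\mathbb R^d\setminus\{0\}$ and homogeneous of degree $-(d+\gamma)$, with $\gamma>2$.
- **(A3)** $\alpha=\alpha_0N(0,I)$ with $\alpha_0>0$, and $\mu$ is a probability measure on $\mathcal S_+$ with a positive continuous density on an open set containing $\mathcal G_+$.

**Remark 1.** Any nondegenerate normal base measure reduces to (A3) by an affine change of coordinates, which multiplies all determinants by one constant. Inverse Wishart priors satisfy (A3). Conditions (A1) and (A2) give $f_0(x)\asymp(1+\|x\|)^{-d-\gamma}$, so $f_0$ satisfies Conditions (B1)–(B4) of [20].

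The letters $c,C$ denote positive constants that may change from line to line. Put
$$L=\log n,\qquad R_n=n^{1/(d+2+\gamma)},\qquad a_n=n^{1/\gamma},\qquad \omega=2-\frac{\gamma d}{d+2}.$$
Then $\omega>0$ exactly when $\gamma<2+4/d$, and
$$R_n^{d+2}=nR_n^{-\gamma}=a_n^2(R_n/a_n)^\omega. \tag{1}$$

Let $\mathrm{LR}_n=\prod_{i\le n}f_{\Sigma,P}(X_i)/f_0(X_i)$ and $m_n(S)=\int_{\{\Sigma\in S\}}\mathrm{LR}_n\,d\Pi$, so that $\Pi(\Sigma\in S\mid\mathbb X_n)=m_n(S)/m_n(\mathcal S)$. Let $\Pr$ be the joint law of parameters and data in the Bayesian model. For an event $E$ depending on both, and possibly on independent auxiliary variables,
$$\mathrm E_{f_0}\int 1_E\,\mathrm{LR}_n\,d\Pi=\Pr(E). \tag{2}$$
By Markov's inequality and the Borel–Cantelli lemma, any sequence of such events satisfies $\int1_{E_n}\mathrm{LR}_n\,d\Pi\le n^2\Pr(E_n)$ eventually, almost surely (a.s.) under $f_0$.

**Lemma 1.** *The set $\mathcal G$ is compact. If $O\subset\mathcal S\times\mathcal M$ is open and contains $\{(\Sigma,P_\Sigma):\Sigma\in\mathcal G\}$, then $\int_{O^c}\mathrm{LR}_n\,d\Pi\le e^{-cn}$ eventually a.s., for some $c>0$.*

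**Proof.** Suppose that $N(0,\Sigma_k)*P_k\to F_0$ weakly. The characteristic functions converge locally uniformly, so $e^{-u^T\Sigma_ku/2}\ge1/2$ on a fixed ball for large $k$. Hence $(\Sigma_k)$ is bounded and $(P_k)$ is tight. Every limit point has the form $(\Sigma,P_\Sigma)$ with $\Sigma\in\mathcal G$.

This proves compactness, and shows that the mixtures indexed by $O^c$ avoid a weak neighborhood of $F_0$. As in Schwartz [16], Hoeffding's inequality gives tests against them with uniformly exponentially small errors. Apply (2) to the acceptance regions. □

## 3. Lower bounds for the marginal likelihood

By a *discrete measure* we mean a nonzero positive measure $\nu$ with finite support. We write $\|\nu\|$ for its mass and $\#\nu$ for its number of atoms.

**Lemma 2.** *Let $\mathcal K\subset\mathcal G_+$ be compact. There is a constant $C_0$ such that, with*
$$J_n(\nu)=n\|\nu\|+\frac12\sum_{\theta\in\operatorname{supp}\nu}\|\theta\|^2+C_0L\,\#\nu,$$
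*the following holds for large $n$. If $\Sigma\in\mathcal K$, and the observations and the atoms of a discrete measure $\nu$ lie in $B_n$, then*
$$-\log m_n\{\Sigma':\|\Sigma'-\Sigma\|\le n^{-3}\}\le\sum_{i=1}^n\log\frac{f_0}{\phi_\Sigma*\nu}(X_i)+J_n(\nu)-n .$$

The inequality is deterministic, so $\Sigma$ and $\nu$ may depend on the data. Note that $J_n$ is subadditive.

**Proof.** Since $\log\|\nu\|\le\|\nu\|-1$, we may assume $\|\nu\|=1$. Cut $\mathbb R^d$ into cubes of side $n^{-3}$. Let $U_j$ be those with $p_j=\nu(U_j)>0$, and put $k_j(x)=\sup_{\theta\in U_j}\phi_\Sigma(x-\theta)$. For $x\in B_n$ and $\|\Sigma'-\Sigma\|\le n^{-3}$,
$$f_{\Sigma',P}(x)\ge e^{-C/n}\sum_jP(U_j)k_j(x),\qquad \sum_jp_jk_j(x)\ge\phi_\Sigma*\nu(x).$$

Let $n_j\ge0$ be integers with sum $n$, and let $a^{[k]}$ denote the rising factorial. For large $n$ we have $\alpha(U_j)^{[n_j]}\ge n_j!\,\alpha(U_j)/n$. Also $\prod_jn_j!/n!\ge\prod_jp_j^{n_j}$, because a multinomial probability is at most one. The urn formula [3] gives
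$$\mathrm E\prod_jP(U_j)^{n_j}=\frac{\prod_j\alpha(U_j)^{[n_j]}}{\alpha_0^{[n]}}\ge n^{-C}\prod_j\frac{\alpha(U_j)}{n}\,p_j^{n_j}.$$
Expanding the product over the observations, we obtain
$$\mathrm E\prod_if_{\Sigma',P}(X_i)\ge n^{-C}\prod_j\frac{\alpha(U_j)}n\prod_i\phi_\Sigma*\nu(X_i).$$
Finally, $\alpha(U_j)\ge n^{-C}e^{-\|\theta\|^2/2}$ for any atom $\theta\in U_j$, and the ball around $\Sigma$ has $\mu$-measure at least $n^{-C}$. □

The next lemma shows that the central part of $f_0$ is cheap to reproduce, whichever normal component is used. It is proved in the Appendix.

**Lemma 3.** *Let $\mathcal K\subset\mathcal G_+$ be compact. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, $n\ge n_0(\delta)$ and $\Sigma\in\mathcal K$, some discrete measure $\nu_0$ on $B_{R_n}$ satisfies*
$$\log\frac{f_0}{\phi_\Sigma*\nu_0}\le\frac{CR_n^2}{nf_0}\le1\ \text{ on }B_{\delta R_n},\qquad J_n(\nu_0)\le nF_0(B_{\delta R_n})+C\delta^dR_n^{d+2}.$$

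We also need a crude bound on a shell $B_{2r}\setminus B_r$ with $\delta R_n\le r\le a_n$. Put $\rho(r)=r(r/a_n)^{\gamma/(d+2)}\le r$, so that
$$r^2(r/\rho(r))^d=nr^{-\gamma}\rho(r)^2=a_n^2(r/a_n)^\omega.$$
Let $\nu_r$ give mass $1/n$ to each point of $\rho(r)\mathbb Z^d\cap B_{2r}$. For large $n$, uniformly in $\Sigma\in\mathcal K$,
$$\log\frac{f_0}{\phi_\Sigma*\nu_r}\le C(\rho(r)^2+L)\quad\text{on }B_{2r}, \tag{3}$$
$$J_n(\nu_r)+nF_0(B_{2r}\setminus B_r)(\rho(r)^2+L)\le Ca_n^2(r/a_n)^\omega+CLnr^{-\gamma}. \tag{4}$$

## 4. Convergence to the maximal determinant

We first define the cost per unit volume of imitating Lebesgue measure by a normal mixture, when each atom has price $t>0$. For a nondegenerate parallelepiped $T$ and a discrete measure $\nu$, let
$$e_\Sigma(T,\nu,t)=\frac1{\operatorname{vol}T}\Big\{\|\nu\|-\operatorname{vol}T-\int_T\log(\phi_\Sigma*\nu)+t\,\#\nu\Big\},\qquad \psi(t)=\inf_{T,\nu}e_I(T,\nu,t).$$
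The function $\psi$ is a likelihood analogue of Zador's constant in optimal quantization [8]. Let $\tilde\nu$ be $|\Sigma|^{-1/2}$ times the image of $\nu$ under $\Sigma^{-1/2}$. A change of variables gives
$$e_\Sigma(T,\nu,t)=e_I(\Sigma^{-1/2}T,\tilde\nu,t|\Sigma|^{-1/2})\ge\psi(t|\Sigma|^{-1/2}). \tag{5}$$
This is where the determinant enters. Write $\ell(t)=\max(1,t)^{1/(d+2)}$.

**Lemma 4.** *(i) The function $\psi$ is positive, nondecreasing and concave. We have $\psi(t)=O(t\log^{d/2}(1/t))$ as $t\to0$, and $\psi(t)\sim\zeta t^{2/(d+2)}$ as $t\to\infty$ for some $\zeta\in(0,\infty)$.*

*(ii) Given $\epsilon,t_0>0$, there is $M\ge1$ such that every $t\ge t_0$ admits a pair $(T,\nu)$ with*
$$e_I(T,\nu,t)\le(1+\epsilon)\psi(t),\qquad\operatorname{diam}(T\cup\operatorname{supp}\nu)\le M\ell(t),$$
$$\sup_T|\log(\phi*\nu)|+\frac{\|\nu\|+t\,\#\nu}{\operatorname{vol}T}\le M\ell(t)^2 .$$

The proof is in the Appendix. Put $\chi(z)=g(z)\psi(\|z\|^2/(2g(z)))$. By part (i), $\chi$ is bounded near the origin and is asymptotic at infinity to a positive homogeneous function of degree $\omega-d$. We may therefore define $s_n$ and $\kappa\in(0,\infty)$ by
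$$s_n=R_n^{d+2},\quad \kappa=\int\chi\qquad\text{if }\gamma>2+4/d,$$
$$s_n=R_n^{d+2}L,\quad \kappa=\lim_n\frac1L\int_{B_{a_n/R_n}}\chi\qquad\text{if }\gamma=2+4/d.$$
Let $\beta=\gamma/(2(d+2+\gamma))$, with the conventions $0^{-\beta}=\inf\emptyset=\infty$.

**Theorem 1.** *Assume (A1)–(A3) with $\gamma\ge2+4/d$. For every open $U\subset\mathcal S$ and closed $S\subset\mathcal S$, a.s.,*
$$\liminf_n\frac{\log m_n(U)}{s_n}\ge-\kappa\inf_{\Sigma\in U\cap\mathcal G}|\Sigma|^{-\beta},\qquad\limsup_n\frac{\log m_n(S)}{s_n}\le-\kappa\inf_{\Sigma\in S\cap\mathcal G}|\Sigma|^{-\beta}.$$
*In particular, $s_n^{-1}\log m_n(\mathcal S)\to-\kappa(\max_{\mathcal G}|\Sigma|)^{-\beta}$ a.s., and $\Pi(\Sigma\in U\mid\mathbb X_n)\to1$ a.s. for every open $U$ containing the maximizers of $|\Sigma|$ over $\mathcal G$.*

**Proof.** The last sentence follows from the two bounds and the compactness of $\mathcal G$. We prove the bounds in three steps, always taking $n$ large after the other parameters are fixed.

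*Step 1: a partition of the tail.* Fix small $\delta,\eta>0$. Let $b_n$ be the largest number $2^j\delta R_n$ not exceeding $a_nL^{-d^2}$, and put $A_n=B_{b_n}\setminus B_{\delta R_n}$. Cut each dyadic shell $B_{2r}\setminus B_r$ of $A_n$ into cubes $Q$ of side $r/k$. The integer $k=k(\eta)$ is chosen so that $g(x)$ and $\|x\|^2$ vary by a factor of at most $1+\eta$ on each cube.

For $Q$ with center $x_Q$, put
$$g_Q=g(x_Q),\qquad t_Q=\frac{\|x_Q\|^2}{2ng_Q},\qquad\ell_Q=\ell(t_Q).$$
Then $t_Q\asymp\rho(r)^{d+2}$ and $t_Q\ge c\delta^{d+2+\gamma}$. Since $\gamma/(d+2)\ge2/d$,
$$\ell_Q\le CrL^{-2d},\qquad ng_Q\ell_Q^d\ge\frac{r^2}{2\ell_Q^2}\ge cL^{4d}. \tag{6}$$

By Lemma 4(i), $\psi(t')/\psi(t)$ lies between $1$ and $t'/t$. Hence
$$\sum_Qng_Q\operatorname{vol}(Q)\,\psi(t_Q|\Sigma|^{-1/2})=(1+O(\eta))\Lambda_n(\Sigma),\qquad\Lambda_n(\Sigma)=\int_{A_n}ng\,\psi\Big(\frac{\|x\|^2}{2ng|\Sigma|^{1/2}}\Big)dx. \tag{7}$$
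Substituting $x=R'z$, where $R'=R_n|\Sigma|^{\beta/\gamma}$, gives $\Lambda_n(\Sigma)=R_n^{d+2}|\Sigma|^{-\beta}\int_{A_n/R'}\chi$. Thus, uniformly on compact subsets of $\mathcal S_+$,
$$\lim_{\delta\to0}\lim_{n\to\infty}\Lambda_n(\Sigma)/s_n=\kappa|\Sigma|^{-\beta}. \tag{8}$$
Lemma 4(i) also gives $\ell_Q^2\le C_\delta\psi(t_Q)$, so
$$\sum_Qng_Q\operatorname{vol}(Q)\,\ell_Q^2\le C_\delta s_n, \tag{9}$$
where $C_\delta$ does not depend on $\eta$.

*Step 2: the lower bound.* Fix $\Sigma\in U\cap\mathcal G_+$ and $\epsilon>0$. We construct a discrete measure $\nu^{(n)}$, as a sum of pieces, and a function $h_n\ge\log(f_0/(\phi_\Sigma*\nu^{(n)}))$.

For $B_{\delta R_n}$, use $\nu_0$ from Lemma 3 and put $h_n=CR_n^2/(nf_0)$ there. Then
$$n\int_{B_{\delta R_n}}h_nf_0+J_n(\nu_0)-nF_0(B_{\delta R_n})\le C\delta^ds_n.$$

For a cube $Q$, Lemma 4(ii) and (5) give a pair $(T,\nu)$ with $e_\Sigma(T,\nu,t_Q)\le(1+\epsilon)\psi(t_Q|\Sigma|^{-1/2})$. The other bounds of that lemma hold for $\phi_\Sigma$, $t_Q$ and $\ell_Q$, with $M$ depending on $\epsilon,\delta,\Sigma$ but not on $\eta$. Tile $\mathbb R^d$ by translates $T+v$. Let $\nu_Q$ be the sum of the corresponding translates of $g_Q\nu$ over the tiles that meet $Q$. For $x\in Q\cap(T+v)$, put $h_n(x)=2\eta-\log(\phi_\Sigma*\nu)(x-v)$.

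By (6), the tiles that cross the boundary of $Q$ have total volume $o(\operatorname{vol}Q)$, uniformly in $Q$. Also $f_0=(1+O(\eta))g_Q$ on $Q$, and each atom of $\nu_Q$ satisfies $\|\theta\|^2/2+C_0L\le(1+C\eta)ng_Qt_Q$. Therefore
$$n\int_Qh_nf_0+J_n(\nu_Q)-nF_0(Q)\le ng_Q\operatorname{vol}(Q)\big\{(1+\epsilon)\psi(t_Q|\Sigma|^{-1/2})+CM\eta\ell_Q^2\big\}.$$

For the shells with $r=2^jb_n\le a_n$, $j\ge0$, use $\nu_r$ and let $h_n$ be the bound in (3). Beyond the last shell, the atom at the origin allows $h_n=C\|x\|^2$. By (4), these regions contribute $O(a_n^2L^C)$ to $n\int h_nf_0+J_n(\nu^{(n)})$ if $\omega<0$, and $O(a_n^2\log L)$ if $\omega=0$. Both are $o(s_n)$ by (1).

Adding the pieces and using (7) and (9), we get
$$n\int h_nf_0+J_n(\nu^{(n)})-n\le(1+\epsilon)\Lambda_n(\Sigma)+\{C\delta^d+C_\delta M\eta+o(1)\}s_n. \tag{10}$$

It remains to replace the integral by a sample sum. Fix $q\in(1/\gamma,1/2)$. By the Borel–Cantelli lemma, a.s. $X_1,\dots,X_n\in B_{a_nL^q}$ for all large $n$. On this cube $|h_n|=O(a_n^2L^{2q})$, outside it $h_n\ge0$, and $n\int|h_n|f_0=O(s_n)$.

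Let $N=N_j=\lfloor e^{\sqrt j}\rfloor$, and let $\tilde h_N$ be $h_N$ set to zero outside the corresponding cube. The maximal form of Bernstein's inequality bounds the probability that
$$\max_{n\le N}\sum_{i\le n}\Big\{\tilde h_N(X_i)-\int\tilde h_Nf_0\Big\}>\epsilon s_N$$
by $\exp\{-cs_N/(a_N^2\log^{2q}N)\}\le\exp(-c\log^{1-2q}N)$. This is summable in $j$.

For $N_{j-1}<n\le N_j$, apply Lemma 2 with $\nu^{(N)}$. Since $\log y\ge1-1/y$, we have $\int h_Nf_0+\|\nu^{(N)}\|-1\ge0$. Hence, eventually a.s.,
$$-\log m_n(U)\le N\int h_Nf_0+J_N(\nu^{(N)})-N+\epsilon s_N.$$
Now use $s_N/s_n\to1$, (10) and (8). Let $\eta\to0$, and then $\epsilon,\delta\to0$.

*Step 3: the upper bound.* It suffices to prove, for compact $S$ and $\tau>0$, that a.s.
$$\limsup_ns_n^{-1}\log m_n(S)\le-\kappa\min_{\Sigma\in S}|\Sigma_\tau|^{-\beta},\qquad\Sigma_\tau=\Sigma+\tau I. \tag{11}$$
Indeed, for closed $S$ we apply (11) to the part of $S$ within distance $\tau$ of $\mathcal G$, apply Lemma 1 to the rest, and let $\tau\to0$. Below, constants may depend on $S,\tau,\delta$ but not on $\eta$.

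Let $Y_i=X_i+\sqrt\tau Z_i$, with independent standard normal $Z_i$. Under the truth, the density of $Y_i$ is still asymptotic to $g$. Under $(\Sigma,P)$ it is $f=\phi_{\Sigma_\tau}*P$, whose law we denote by $F$.

Shrink each $Q$ about its center by the factors $1-\eta$ and $1-2\eta$ to get $Q'$ and $Q''$. Cut $Q''$ into cubes of side between $\ell_Q/(2L)$ and $\ell_Q/L$. Call these cubes and the frame $Q\setminus Q''$ the cells of $Q$. Let $E_n$ be the event that, for every cell $\Delta$ of every $Q$, the number of $Y_i$ in $\Delta$ lies between $(1\pm3\eta)ng_Q\operatorname{vol}\Delta$. By (6), each expected count is at least $cL^{3d}$, so there are at most $n$ cells. Chernoff's bound shows that $E_n$ occurs eventually a.s.

Write $P=\sum_jp_j\delta_{\theta_j}$ in stick-breaking form [17], and truncate it as in [18]. By Markov's inequality,
$$\Pi\Big(\sum_{j>n^2}p_j>e^{-n}\Big)\le e^n\Big(\frac{\alpha_0}{\alpha_0+1}\Big)^{n^2}\le e^{-n}.$$
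Fix $P$ outside this event and $\Sigma\in S$. We shall bound $F^n(E_n)$.

Let $\nu_Q^\circ$ give unit mass to each point of a grid in $Q$ of mesh $\eta^{-1/4}\ell_Q$. Since $t_Q\le\ell_Q^{d+2}$ and $d\ge2$,
$$\|\nu_Q^\circ\|+t_Q\#\nu_Q^\circ\le C\eta^{1/2}\ell_Q^2\operatorname{vol}Q. \tag{12}$$
In this step, put
$$\nu_Q=\nu_Q^\circ+g_Q^{-1}\sum_{j\le n^2,\ \theta_j\in Q'}p_j\delta_{\theta_j},\qquad w_Q=\phi_{\Sigma_\tau}*\nu_Q .$$
The following three facts hold uniformly in $Q$, $\Sigma$ and $P$.

(a) On $Q$, the grid ensures $\log w_Q\ge-C\eta^{-1/2}\ell_Q^2$. Since $\log w_Q\le w_Q$, it follows that $\int_Q|\log w_Q|\le\|\nu_Q\|+C\eta^{-1/2}\ell_Q^2\operatorname{vol}Q$.

(b) On $Q''$ we have $f\le(1+\eta)g_Qw_Q$. The atoms omitted from $\nu_Q$ contribute at most $Ce^{-c(\eta r/k)^2}+Ce^{-n}$ to $f$ there. This is $o(g_Qw_Q)$ by (a), because $g_Q\ge n^{-C}$, $\ell_Q^2+L=o(r^2)$ and $r^2\le n$.

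(c) The oscillation of $\log w_Q$ on a cell of $Q''$ is at most $\eta\ell_Q^2$. To see this, let $\theta$ have law proportional to $\phi_{\Sigma_\tau}(x-\theta)\nu_Q(d\theta)$. Then $\nabla\log w_Q(x)$ is the mean of $\Sigma_\tau^{-1}(\theta-x)$. Jensen's inequality for $\exp\{(x-\theta)^T\Sigma_\tau^{-1}(x-\theta)/2\}$ gives
$$\|\nabla\log w_Q\|^2\le C\log\frac{\phi_{\Sigma_\tau}(0)\|\nu_Q\|}{w_Q}\le C(L+\eta^{-1/2}\ell_Q^2),$$
while the cell has diameter at most $C\ell_Q/L$.

Define $u=-\log w_Q$ on each $Q''$, $u=\log\eta$ on each frame, and $u=0$ outside $A_n$. An atom in $Q'$ sends at least a fraction $1-\eta$ of its mass to $Q$. Together with (b), this gives
$$\int_Q(e^u-1)f\le g_Q\big\{(1+\eta)\operatorname{vol}Q''-(1-\eta)^2(\|\nu_Q\|-\|\nu_Q^\circ\|)\big\}.$$
The frame has volume at most $2d\eta\operatorname{vol}Q$. So on $E_n$, by (a) and (c),
$$\sum_{i:Y_i\in Q}u(Y_i)\ge ng_Q\Big\{-\int_{Q''}\log w_Q-C\eta\|\nu_Q\|-C\eta^{1/2}\ell_Q^2\operatorname{vol}Q\Big\}.$$
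Markov's inequality gives $\log F^n(E_n)\le n\int(e^u-1)f-\inf_{E_n}\sum_iu(Y_i)$. Using (12), we find for some constant $C_1$ that
$$\log F^n(E_n)\le-\sum_Qng_Q\Big\{(1-C_1\eta)\|\nu_Q\|-\operatorname{vol}Q''-\int_{Q''}\log w_Q-C\eta^{1/2}\ell_Q^2\operatorname{vol}Q\Big\}.$$

Apply (5) to the matrix $\Sigma_\tau$, the cube $Q''$, the measure $(1-C_1\eta)\nu_Q$ and the price $(1-\eta)^2t_Q$. For $\theta\in Q$ we have $ng_Q(1-\eta)^2t_Q\le(1-\eta)\|\theta\|^2/2$. Summing with (7), (9) and (12) yields
$$\log F^n(E_n)\le-\Lambda_n(\Sigma_\tau)+C\eta^{1/2}s_n+\frac{1-\eta}2\sum_{j\le n^2}\|\theta_j\|^21\{\theta_j\in A_n\}.$$

Under the prior the $\theta_j$ are i.i.d. $N(0,I)$. The exponential of the last term therefore has expectation at most $(1+\int_{\|\theta\|>\delta R_n}e^{-\eta\|\theta\|^2/2}d\theta)^{n^2}$, which tends to one. Hence
$$\Pr(\Sigma\in S,\,E_n)\le e^{-n}+2\exp\Big\{-\min_{\Sigma\in S}\Lambda_n(\Sigma_\tau)+C\eta^{1/2}s_n\Big\}.$$
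Now (2) and (8) give (11), on letting $\eta\to0$ and then $\delta\to0$. □

**Remark 2.** When the maximizer is unique, the posterior selects the normal component of largest entropy. This limit does not depend on $\mu$, on $\alpha_0$, or on the mean and covariance of the base measure, although the likelihood does not identify $\Sigma$.

## 5. Random limits under heavier tails

For a finite or infinite sequence of points $\xi=(x_i)$ and $\Sigma\in\mathcal S_+$, define
$$H(\Sigma,\xi)=\inf_{(\theta_i)}\Big\{\frac12\sum_i(x_i-\theta_i)^T\Sigma^{-1}(x_i-\theta_i)+\frac12\sum_{\theta\in\{\theta_1,\theta_2,\dots\}}\|\theta\|^2\Big\}, \tag{13}$$
where the second sum counts each distinct value once. This resembles the criterion that Kulis and Jordan [11] derive from a small-variance limit, except that the price of a cluster depends on its position.

The function $H$ is nonincreasing in $\Sigma$. In $\xi$ it is nondecreasing under inclusion, subadditive under unions, and homogeneous of degree two. For finite $\xi$ it is a minimum over partitions, in which a block of $k$ points with mean $\bar x$ and scatter matrix $\Gamma=\sum(x_i-\bar x)(x_i-\bar x)^T$ costs
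$$\tfrac12\operatorname{tr}(\Sigma^{-1}\Gamma)+\tfrac12\bar x^T(I+\Sigma/k)^{-1}\bar x. \tag{14}$$
In particular, it is then jointly continuous.

From now on, $\xi$ is a Poisson process with intensity $g$, listed by decreasing norm, and $\xi^m$ denotes its first $m$ points. Put $H(\Sigma,\xi)=\infty$ for singular $\Sigma$. The next lemma is proved in the Appendix.

**Lemma 5.** *If $2<\gamma<2+4/d$, the following hold a.s.*

*(i) For $\Sigma\in\mathcal S_+$, the infimum (13) is finite and attained.*

*(ii) If $m_k\to\infty$ and $\Sigma_k\in\mathcal S_+$ converges to $\Sigma\in\mathcal S$, then $\liminf_kH(\Sigma_k,\xi^{m_k})\ge H(\Sigma,\xi)$.*

*(iii) $H(\cdot,\xi)$ has exactly one minimizer $\Sigma^*$ over $\mathcal G$, and $\Sigma^*\in\mathcal G_+$.*

**Theorem 2.** *Assume (A1)–(A3) with $2<\gamma<2+4/d$.*

*(i) The posterior distribution of $\Sigma$, as a random probability measure, converges in distribution to $\delta_{\Sigma^*}$.*

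*(ii) Let $W\in\mathcal S_+$, and let $U$ be an open set containing all minimizers of $\operatorname{tr}(W\Sigma^{-1})$ over $\mathcal G_+$. Then $\Sigma^*\in U$ with positive probability, and $\limsup_n\Pi(\Sigma\in U\mid\mathbb X_n)=1$ a.s.*

*(iii) $\Sigma^*$ is non-random if and only if $\mathcal G_+$ has a largest element.*

**Proof.** (i) Let $\xi_n$ list the points $X_i/a_n$ by decreasing norm. By (A2), $\xi_n^m$ converges in distribution to $\xi^m$ for every $m$ [15, Chapter 6]. The posterior is a function of $\xi_n$, so by Skorokhod's theorem we may assume that these convergences hold a.s. We show that $\Pi(\|\Sigma-\Sigma^*\|\ge\epsilon\mid\mathbb X_n)\to0$ in probability for every $\epsilon>0$. Put $V=H(\Sigma^*,\xi)$.

We first bound the denominator. Fix a compact $\mathcal K\subset\mathcal G_+$ and a small $\delta>0$, and work on the event $\Sigma^*\in\mathcal K$. Let $(\theta_i)$ attain $V$, and let $\Theta$ be the finite set of those $\theta_i$ for which $\|x_i\|>\delta/2$. Apply Lemma 2 to $\Sigma^*$ and
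$$\nu=\nu_0+\sum_{r=2^j\delta_0R_n\le\delta a_n,\ j\ge0}\nu_r+\frac1n\sum_{\theta\in\Theta}\delta_{a_n\theta},$$
where $\nu_0$ comes from Lemma 3 with parameter $\delta_0$.

The last sum and the observations outside $B_{\delta a_n}$ contribute at most $(V+o(1))a_n^2$ to the bound of Lemma 2. By Lemma 3, (3) and (4), the remaining terms are bounded by a non-negative variable with mean at most $C_{\mathcal K}(\delta^\omega a_n^2+LR_n^{d+2})$. By (1), $LR_n^{d+2}=o(a_n^2)$. Using Markov's inequality, letting $\delta\to0$ and then enlarging $\mathcal K$, we get
$$a_n^{-2}\log m_n(\mathcal S)\ge-V-o_P(1). \tag{15}$$

For the numerator, consider $m$ fixed observations under $\Pr$. Condition on $\Sigma$ and on the partition that the Pólya urn induces on their latent locations $\theta_i$. The distinct locations and the residuals $\Sigma^{-1/2}(X_i-\theta_i)$ are then independent standard normal vectors. Inserting these locations in (13) shows that $2H$ is stochastically dominated by $\chi^2_{2md}$. A union bound over the at most $n^m$ choices of indices gives $\Pr(H(\Sigma,\xi_n^m)\ge v)\le e^{-(v-o(1))a_n^2}$ for fixed $v>0$. By (2),
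$$a_n^{-2}\log m_n\{\Sigma:H(\Sigma,\xi_n^m)\ge v\}\le-v+o_P(1). \tag{16}$$

Let $S_m=\{\Sigma\in\mathcal S:\operatorname{dist}(\Sigma,\mathcal G)\le1/m,\ \|\Sigma-\Sigma^*\|\ge\epsilon\}$. By compactness and Lemma 5(ii) and (iii), a.s. there are an integer $m$ and a rational $v$ such that
$$V<v<\inf_{\Sigma\in S_m}H(\Sigma+I/m,\xi^m).$$
On the event that this holds for a given pair $(m,v)$, continuity and monotonicity give $H(\Sigma,\xi_n^m)\ge v$ on $S_m\cap\mathcal S_+$ for large $n$. On that event, (15), (16) and Lemma 1 give the required convergence. There are countably many pairs, so (i) follows.

(ii) The sublevel sets of $\operatorname{tr}(W\Sigma^{-1})$ in $\mathcal G_+$ are compact. Hence there are a minimizer $\Sigma_W$ and $\epsilon\in(0,1)$ such that
$$(1-\epsilon)\operatorname{tr}(W\Sigma^{-1})\ge(1+\epsilon)\operatorname{tr}(W\Sigma_W^{-1})+\epsilon\qquad(\Sigma\in\mathcal G_+\setminus U).$$
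For $k>d$, let $O$ be the nonempty open set of $k$-point configurations with $1<\|\bar x\|<2$ and scatter matrix $\Gamma$ strictly between $(1\pm\epsilon)k^{-1/2}W$. Their points lie within $Ck^{-1/4}$ of $\bar x$.

Put $\bar\lambda=\max_{\mathcal G}\lambda_d(\Sigma)$. By (14), a single block costs $\frac12\|\bar x\|^2+\frac12\operatorname{tr}(\Sigma^{-1}\Gamma)+O(1/k)$, uniformly on $\mathcal G_+$. A partition into two or more blocks, of sizes $k_j$, costs at least
$$\frac{(\|\bar x\|-Ck^{-1/4})^2}2\sum_j\frac{k_j}{k_j+\bar\lambda}\ge\frac{(\|\bar x\|-Ck^{-1/4})^2}2\Big(\frac{k-1}{k-1+\bar\lambda}+\frac1{1+\bar\lambda}\Big),$$
by concavity. For large $k$ this exceeds $\frac12\|\bar x\|^2$ by a constant independent of $k$. Fixing a large $k$, we obtain $c'>0$ such that
$$H(\Sigma,\xi')\ge H(\Sigma_W,\xi')+c'\qquad(\xi'\in O,\ \Sigma\in\mathcal G_+\setminus U).$$

Choose $C'$ so that $H(\Sigma_W,\xi\cap B_1)\le C'$ with positive probability. Choose $s$ so large that $s^2c'>C'$ and the configurations in $sO$ avoid $B_1$. Independently of $\xi\cap B_1$, the event $\xi\setminus B_1\in sO$ has positive probability. When both events occur, every $\Sigma\in\mathcal G_+\setminus U$ satisfies
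$$H(\Sigma,\xi)\ge H(\Sigma,\xi\setminus B_1)>H(\Sigma_W,\xi\setminus B_1)+C'\ge H(\Sigma_W,\xi),$$
so $\Sigma^*\in U$.

By (i), for each $b<1$ the event $\{\Pi(\Sigma\in U\mid\mathbb X_n)>b\text{ infinitely often}\}$ now has positive probability. By the Hewitt–Savage law it has probability one.

(iii) A largest element minimizes $H(\cdot,\xi)$, and hence equals $\Sigma^*$. Conversely, if $\Sigma^*$ is constant, (ii) shows that it minimizes $\operatorname{tr}(W\Sigma^{-1})$ for every $W\in\mathcal S_+$. Then $(\Sigma^*)^{-1}\preceq\Sigma^{-1}$, that is, $\Sigma\preceq\Sigma^*$, for all $\Sigma\in\mathcal G_+$. □

**Remark 3.** In both theorems the posterior of $\Sigma$ is tight in $\mathcal S_+$, where $(\Sigma,P)\mapsto f_{\Sigma,P}$ is $L_1$-continuous by Scheffé's lemma. Lemma 1 therefore gives $L_1$-consistency in probability, and shows that $P$ stays weakly close to $P_\Sigma$. Under Theorem 2, the density can thus be estimated consistently while neither $\Sigma$ nor $P$ has a limit.

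**Remark 4.** The proofs use the polynomial tails of $f_0$ and a normal base measure that does not involve $\Sigma$. They do not cover light-tailed densities or a base covariance proportional to $\Sigma$.

We close with an example. Let $t_\gamma$ be the $d$-variate Student density with $\gamma>2$ degrees of freedom, and let
$$f_0=\sum_{j=1}^mp_j\,t_\gamma*\phi_{\Omega_j},\qquad p_j>0,\quad\textstyle\sum_jp_j=1,\quad\Omega_j\in\mathcal S_+ .$$
Identify $\Sigma\in\mathcal S_+$ with the centered ellipsoid $\{x:x^T\Sigma^{-1}x\le1\}$, and let $\mathcal E$ be the intersection of the ellipsoids of $\Omega_1,\dots,\Omega_m$.

**Corollary 1.** *Let the prior satisfy (A3). If $\gamma\ge2+4/d$, the posterior of $\Sigma$ converges a.s. to the point mass at the John ellipsoid of $\mathcal E$, its inscribed ellipsoid of largest volume. If $\gamma<2+4/d$, then a.s. the sequence of posteriors has $\delta_\Sigma$ as a limit point for every centered ellipsoid $\Sigma$ in $\mathcal E$ that is maximal under inclusion.*

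**Proof.** Conditions (A1) and (A2) clearly hold. The density $t_\gamma$ is a scale mixture of normals with arbitrarily small scales. Its characteristic function is therefore positive and satisfies $\log\hat t_\gamma(u)=o(\|u\|^2)$ at infinity. If $\Sigma\in\mathcal G$, then
$$p_j\hat t_\gamma(u)e^{-u^T\Omega_ju/2}\le\hat f_0(u)\le e^{-u^T\Sigma u/2},$$
so $\Sigma\preceq\Omega_j$. The converse is immediate, and $\mathcal G=\{\Sigma\in\mathcal S:\Sigma\preceq\Omega_j\text{ for all }j\}$. This set is convex and $\log|\Sigma|$ is strictly concave, so the first claim follows from Theorem 1.

For the second claim we use a known description of extremal bounds in the matrix order; see [19]. Let $\Sigma$ be maximal in $\mathcal G_+$, and let $N_j$ be the kernel of $\Sigma^{-1}-\Omega_j^{-1}$. These kernels span $\mathbb R^d$. Otherwise a small $z\ne0$ orthogonal to all of them would give $\Sigma^{-1}-zz^T\succeq\Omega_j^{-1}$ for all $j$, contradicting maximality.

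Let $W_j$ be the orthogonal projection on $N_j$, so that $W=\sum_jW_j\in\mathcal S_+$. For $\Sigma'\in\mathcal G_+$,
$$\operatorname{tr}(W\Sigma'^{-1})-\operatorname{tr}(W\Sigma^{-1})=\sum_j\operatorname{tr}\{W_j(\Sigma'^{-1}-\Omega_j^{-1})\}\ge0.$$
Equality forces $\Sigma'^{-1}=\Omega_j^{-1}=\Sigma^{-1}$ on every $N_j$, and so $\Sigma'=\Sigma$. Now apply Theorem 2(ii) to the members of a countable base of open sets. □

For instance, take $d=2$, $\Omega_1=\operatorname{diag}(2,1)$ and $\Omega_2=\operatorname{diag}(1,2)$. With four or more degrees of freedom, the posterior of $\Sigma$ converges to $\delta_I$, by Hadamard's inequality. With three degrees of freedom, its limit points include the point masses at all the matrices $\Sigma_s$, $s\in\mathbb R$, given by
$$\Sigma_s^{-1}=I+\frac{\sinh s}2\begin{pmatrix}\sinh s&\cosh s\\ \cosh s&\sinh s\end{pmatrix}.$$
These are maximal because $\Sigma_s^{-1}-\Omega_1^{-1}$ and $\Sigma_s^{-1}-\Omega_2^{-1}$ are non-negative definite of rank one, with different kernels. The correlation of the kernel thus approaches every value in $(-1,1)$ along subsequences, although $f_0$ is symmetric in each coordinate.

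## Appendix

**Proof of Lemma 3.** We match moments locally, as in [7], with a mesh that depends on the location. Write $R=R_n$. For $z\in\mathbb Z^d\cap B_{\delta R+L}$, let $D_z=z+[0,1)^d$. Since $f_0=\phi_\Sigma*P_\Sigma$,
$$P_\Sigma(D_z)\le Cf_0(z)\le C(1+\|z\|)^{-d-\gamma}.$$

Take $\delta_0$ so small that $1+\|z\|\le R$. Split $D_z$ into $k_z^d$ equal cubes, where $k_z=\lceil(R/(1+\|z\|))^{1/d}\rceil$. Fix an integer $p\ge d(d+\gamma)$. By Carathéodory's theorem, the restriction of $P_\Sigma$ to each small cube can be replaced by a measure on its closure with at most $C$ atoms and the same moments of order less than $p$. Let $\nu_0$ be the sum of these measures.

By Taylor's theorem, the replacements in $D_z$ change the mixture at $x$ by at most
$$Ck_z^{-p}P_\Sigma(D_z)e^{-c\|x-z\|^2}\le CR^{-d-\gamma}e^{-c\|x-z\|^2}.$$
The discarded part of $P_\Sigma$ contributes at most $Ce^{-cL^2}$ on $B_{\delta R}$. Hence $f_0-\phi_\Sigma*\nu_0\le CR^{-d-\gamma}=CR^2/n$ on $B_{\delta R}$. There $f_0\ge c(\delta R)^{-d-\gamma}$, so the first claim follows for small $\delta_0$ from $-\log(1-y)\le2y$, $0\le y\le1/2$.

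Next,
$$\|\nu_0\|\le P_\Sigma(B_{\delta R+L+1})\le F_0(B_{\delta R+2L+1})+Ce^{-cL^2}=F_0(B_{\delta R})+O(LR^{-\gamma-1}),$$
and $nLR^{-\gamma-1}=o(R^{d+2})$. Each $D_z$ supplies at most $CR/(1+\|z\|)$ atoms. Thus $\#\nu_0\le CR^d$, and the squared norms of the atoms sum to at most $C\delta^{d+1}R^{d+2}$. This proves the second claim. □

**Proof of Lemma 4.** As an infimum of nondecreasing affine functions, $\psi$ is nondecreasing and concave. Define
$$\zeta=\inf_{T,\Theta}\frac1{\operatorname{vol}T}\Big\{\frac12\int_T\operatorname{dist}(x,\Theta)^2dx+\#\Theta\Big\},$$
over parallelepipeds $T$ and nonempty finite sets $\Theta$. With $y=\#\Theta/\operatorname{vol}T$, the balls of radius $cy^{-1/d}$ around $\Theta$ cover at most half of $T$. The expression is thus at least $cy^{-2/d}+y$, and $\zeta>0$. By dilation, replacing $\#\Theta$ by $t\,\#\Theta$ changes the infimum to $\zeta t^{2/(d+2)}$.

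For a discrete $\nu$ with support $\Theta$ and $b\in(0,1)$,
$$\int e^{b\operatorname{dist}(x,\Theta)^2/2}\,\phi*\nu(x)\,dx\le(1-b)^{-d/2}\|\nu\|.$$
Jensen's inequality on $T$ and $\log y\le y-1$ give
$$\frac1{\operatorname{vol}T}\int_T\Big\{\frac b2\operatorname{dist}(x,\Theta)^2+\log(\phi*\nu)\Big\}dx\le-\frac d2\log(1-b)+\frac{\|\nu\|}{\operatorname{vol}T}-1.$$
Consequently,
$$\psi(t)\ge\zeta b^{d/(d+2)}t^{2/(d+2)}+\tfrac d2\log(1-b).$$
Small $b$ shows that $\psi(t)>0$, and $b$ near one shows that $\liminf_{t\to\infty}\psi(t)t^{-2/(d+2)}\ge\zeta$.

Conversely, take $(T,\Theta)$ within $\epsilon'$ of the infimum $\zeta$, dilate it by $\ell(t)$, and give each point unit mass. The resulting measure satisfies
$$-\tfrac12\operatorname{dist}(x,\ell(t)\Theta)^2-\tfrac d2\log2\pi\le\log(\phi*\nu)(x)\le\log\#\Theta,$$
so its cost is at most $(\zeta+\epsilon')\ell(t)^2+O(1)$ for $t\ge1$. This proves the asymptotic formula, and also (ii) for $t$ larger than some $t_1$. On $[t_0,t_1]$, finitely many pairs suffice for (ii), because $\psi$ is continuous and positive.

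For small $t$, take $T=B_s$, give mass $h^d$ to each point of $h\mathbb Z^d\cap B_{s+\sqrt s}$, and let $s\to\infty$. By Poisson summation, $h^d\sum_{\theta\in h\mathbb Z^d}\phi(x-\theta)\ge1-Ce^{-2\pi^2/h^2}$ for small $h$. Hence $\psi(t)\le Ce^{-2\pi^2/h^2}+th^{-d}$. Choose $h^{-2}=\log(1/t)$. □

**Proof of Lemma 5.** We use two a.s. properties of $\xi$.

First, each $\xi^m$ has a Lebesgue density. Hence no hyperplane contains $d+1$ points of $\xi$, and any $d$ sums $\sum\pm x_i$ over disjoint nonempty finite index sets are linearly independent.

Second, since $\gamma>2$, the integral of $\min(1,\|x\|^2)g(x)$ over any nonempty open cone is infinite. So the sum of $\|x_i\|^2$ over the cone diverges. Using countably many cones,
$$\sum_i(v^Tx_i)^2=\infty\quad\text{for all }v\ne0. \tag{17}$$

(i) and (ii). In the shell $B_{2r}\setminus B_r$, $r=2^{-j}$, $j\ge1$, assign the points to a lattice of mesh $r^{1+\gamma/(d+2)}$. For $\Sigma=I$ the expected cost is at most $Cr^\omega$, which is summable in $j$. Only finitely many points lie outside $B_1$. Thus $H(I,\xi)<\infty$, and $H(\Sigma,\xi)\le\max(1,1/\lambda_1(\Sigma))H(I,\xi)<\infty$.

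In (ii), we may pass to a subsequence along which $H(\Sigma_k,\xi^{m_k})$ tends to a finite limit $h$. The optimal locations are bounded, so we may also assume that the $i$th of them converges to some $\theta_i$, for each $i$. Distinct limits eventually have distinct approximants.

If $\Sigma\in\mathcal S_+$, Fatou's lemma shows that $(\theta_i)$ has cost at most $h$. This proves (ii) in that case, and taking $\Sigma_k=\Sigma$ proves attainment. If $\Sigma$ is singular, let $v$ be a limit of unit eigenvectors for $\lambda_1(\Sigma_k)$. Boundedness of the cost forces $v^Tx_i=v^T\theta_i$ for all $i$. Each location then serves at most $d$ points, so $\sum_i(v^Tx_i)^2\le2dh$. This contradicts (17).

(iii) By (ii), the sublevel sets of $H(\cdot,\xi)$ in $\mathcal G$ are compact subsets of $\mathcal G_+$. So the minimum $V(\xi)$ is attained in $\mathcal G_+$.

We have $V(\xi\cup\{y\})\le V(\xi)+\|y\|^2/2$. For bounded $y$, the infimum defining $V(\xi\cup\{y\})$ may therefore be restricted to bounded locations and a compact subset of $\mathcal G_+$. Hence $y\mapsto V(\xi\cup\{y\})$ is locally Lipschitz, and is differentiable almost everywhere by Rademacher's theorem.

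The Mecke formula [12, Theorem 4.1] states that $\mathrm E\sum_{x\in\xi}G(x,\xi\setminus\{x\})=\int\mathrm EG(x,\xi)g(x)\,dx$ for measurable $G\ge0$. Applied to the indicator of non-differentiability, it shows that a.s. $V$ is differentiable in each point $x_i$ when the others are held fixed.

Let $(\Sigma,(\theta_i))$ be optimal. Its cost, as a function of $x_i$, is a smooth majorant of $V$ that touches $V$ at the given point. The gradient of $V$ in $x_i$ is therefore $\Sigma^{-1}(x_i-\theta_i)$. If $(\Sigma',(\theta_i'))$ is also optimal, it follows that
$$(\Sigma^{-1}-\Sigma'^{-1})x_i=\Sigma^{-1}\theta_i-\Sigma'^{-1}\theta_i'\quad\text{for all }i. \tag{18}$$

Form the bipartite multigraph whose vertex classes are the distinct values of $(\theta_i)$ and of $(\theta_i')$, with edge $i$ joining $\theta_i$ to $\theta_i'$. Suppose that deleting finitely many edges leaves a forest. Root each tree, and assign to each edge $i$ its endpoint $z_i$ farther from the root. No vertex is assigned twice. Since both solutions have finite cost, $\sum\|z_i\|^2$ and $\sum\|x_i-z_i\|^2$ are finite. Then $\sum\|x_i\|^2<\infty$, contrary to (17).

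The graph thus contains $d$ edge-disjoint cycles, a pair of parallel edges counting as a cycle. Sum (18) with alternating signs around each of them. The right side cancels, so $\Sigma^{-1}-\Sigma'^{-1}$ annihilates $d$ signed sums over disjoint index sets. These sums are linearly independent, and hence $\Sigma=\Sigma'$. □
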